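# Computing the Knuth-Yao Table in Quadratic Time Requires Nearly Quadratic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knuth-Yao speedup fills in the table of an interval dynamic program in $O(n^2)$ time and space, provided that its weight function $w$ is monotone and satisfies the quadrangle inequality. Bein, Golin, Larmore, and Zhang derived the speedup from total monotonicity and made it work online at both ends. In other settings, total monotonicity also allows an algorithm to skip most of its input and to run in linear space.

We show that it does neither for the general Knuth-Yao problem. The reason is that the shortest-path problem of any layered graph of width $N$, polylogarithmic depth, and in- and out-degree at most two embeds in a Knuth-Yao table of side $\sqrt N\log^{O(1)}N$. This gives two unconditional worst-case bounds for randomized algorithms with oracle access to $w$. Computing the final entry takes $\Omega(n^2)$ probes. Writing out the whole table with $T$ probes and $S\ge\log n$ bits of memory requires $TS\ge n^4/\log^{O(1)}n$.

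A second construction treats optimal binary search trees. The online algorithm handles a weight change among the first $d$ keys in $O(nd)$ time. Assuming the Strong Exponential Time Hypothesis, we show that for $d=n^\gamma$, $0<\gamma\le1$, the exact optimal cost cannot be maintained polynomially faster, even after polynomial preprocessing.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; E.1 [**Data**]: Data Structures—*Trees*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Dynamic programming, quadrangle inequality, time-space tradeoff, online computation

## 1. *Introduction*

1.1. HISTORY. In the optimal binary search tree problem, $n$ ordered keys have weights $p_1,\dots,p_n$ and the gaps around them have weights $q_0,\dots,q_n$. One seeks a search tree, with the keys at its internal nodes and the gaps at its leaves, that minimizes

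$$\sum_l p_l\,(1+\text{depth of key } l)+\sum_l q_l\,(\text{depth of leaf } l). \tag{1}$$

The minimum is the entry $B_{0,n}$ of the table

$$B_{i,i}=0,\qquad B_{i,j}=w(i,j)+\min_{i<t\le j}\,(B_{i,t-1}+B_{t,j})\quad(0\le i<j\le n), \tag{2}$$

where $w(i,j)=\sum_{i<l\le j}p_l+\sum_{i\le l\le j}q_l$. Direct evaluation, going back to Gilbert and Moore [1959], takes cubic time. Knuth [1971] reduced this to $O(n^2)$, and Yao [1980] obtained the same bound for every monotone $w$ that satisfies a quadrangle inequality. This is the Knuth-Yao (KY) speedup.

Bein et al. [2009] explained the speedup by decomposing (2) into totally monotone matrices. Their row minima can be found by the SMAWK algorithm [Aggarwal et al. 1987] or by its online relative [Larmore and Schieber 1991]. It follows that a key can be added at either end in $O(n)$ time.

That explanation raises three questions.

1. SMAWK inspects only $O(n)$ entries of an $n\times n$ matrix, as do the algorithms for the one-dimensional analogue of (2) [Wilber 1988]. Must the KY speedup read a constant fraction of $w$?
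2. SMAWK runs in linear space, and other Monge dynamic programs can discard most of their tables [Golin and Zhang 2010]. Must the KY speedup store its table?
3. Can the online algorithm be extended to changes away from the two ends?

This article proves a lower bound for each question. We know of no earlier published superlinear lower bound under Yao's hypotheses. Alman et al. [2024] give conditional lower bounds for interval recurrences with low-rank weights and no quadrangle inequality. Rabani and Galil [1992] show that certain Monge-based alignment algorithms use quadratic space, but their bounds concern those particular algorithms. Search trees that are optimal up to an additive constant per access can be maintained quickly [Golin et al. 2018]; our concern is the exact optimum.

1.2. DEFINITIONS. Logarithms are binary, and $[m]=\{0,\dots,m-1\}$.

*Definition* 1. A function $w(i,j)$, $0\le i\le j\le n$, is a *KY function of size $n$* if, for all $i\le i'\le j\le j'$, it satisfies $w(i',j)\le w(i,j')$ and the *quadrangle inequality* (QI)

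$$w(i,j)+w(i',j')\le w(i',j)+w(i,j').$$

*Definition* 2. A *probe algorithm* learns about a KY function by asking for individual values $w(i,j)$, and may ask for a value repeatedly. It makes at most $T$ probes and keeps at most $S$ bits between probes. Its output is write-only. All other computation, and access to random bits, is free. On every input its entire output must be correct with probability at least $2/3$.

This is the branching program model of Borodin and Cook [1982]. Lower bounds in it apply to the time and working memory of random access machines.

*Definition* 3. In a *layered graph*, every edge goes from one layer to the next, and every vertex outside the last layer has an outgoing edge. Given vertex costs $c$, let $\mathrm{dist}_c(x)$ be the least total cost of a path from $x$ to the last layer.

*Definition* 4. A layered graph *embeds in size $n$* if there are an integer KY function $w^0$ of size $n$ and distinct positions $(i_x,j_x)$, one for each vertex $x$, with the following property. Take any nonnegative integer costs $c$ and any integer $M>\sum_xc(x)$. Form $w_c$ from $Mw^0$ by adding $c(x)$ at position $(i_x,j_x)$ for every $x$. Then $w_c$ is a KY function, and its table satisfies

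$$B_{i_x,j_x}\bmod M=\mathrm{dist}_c(x)\qquad\text{for every }x.$$

*Note:* The function $w^0$ does not depend on $c$. A probe of $w_c$ therefore reveals the cost of at most one vertex.

1.3. MATHEMATICAL FRAMEWORK. We need one fact from the classical theory.

LEMMA 1 [YAO 1980, LEMMA 2.1]. *If $w$ is a KY function, then the table $B$ satisfies the QI.*

The lemma forces the minimizing $t$ in (2) to move monotonically with $i$ and $j$. Only $O(n^2)$ of the $\Theta(n^3)$ candidates then remain. Our main structural result is that the remaining computation can be as general as a shortest-path computation on a shallow graph of nearly that size.

THEOREM 1. *Let $G$ be a layered graph with $D$ layers of at most $N$ vertices each, $N\ge2$, and with in- and out-degrees at most two. Then $G$ embeds in size $O(D\sqrt N\log^2N)$, and in every larger size. The values of $w^0$ have $O(D\log^2N)$ bits.*

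The construction yields bounds for the first two questions that need no complexity assumption.

THEOREM 2. *A probe algorithm that computes $B_{0,n}$ for all KY functions of size $n$ has $T=\Omega(n^2)$. This holds even if the values of $w$ are $O(\log n)$-bit integers.*

THEOREM 3. *A probe algorithm with $S\ge\log n$ that outputs all triples $(i,j,B_{i,j})$, in any order, for all KY functions of size $n$ has*

$$TS=\Omega(n^4/\log^{25}n).$$

*This holds even if the values of $w$ are $O(\log^4n)$-bit integers.*

Thus Yao's running time is optimal up to a constant factor. Among algorithms that produce the table in that time, the memory use of the KY speedup is optimal up to a polylogarithmic factor.

These two theorems concern general KY functions. They do not extend to the search tree weights, which are determined by $O(n)$ probes. Also, Theorem 3 concerns the whole table. Whether $B_{0,n}$ alone can be found in quadratic time and $O(n^{2-\varepsilon})$ space remains open.

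1.4. ONLINE ALGORITHMS. In the online problems of Bein et al. [2009], each step supplies a new first row or last column of $w$ and asks for the corresponding row or column of $B$. After $n$ steps the whole table has been output, so Theorem 3 applies.

COROLLARY 1. *For general KY functions, an online probe algorithm with $S\ge\log n$ bits of memory needs $\Omega(n^3/(S\log^{25}n))$ amortized probes per step, even if it may reread old values of $w$. In particular, $O(n)$ time per step requires $\Omega(n^2/\log^{25}n)$ bits.*

For the third question we return to search trees. Changing a weight $p_l$ with $l\le d$ affects only the first $d$ rows of $B$. The online algorithm rebuilds these rows in $O(nd)$ time.

Our matching bound assumes the Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi 2001]. By the sparsification lemma [Impagliazzo et al. 2001], SETH implies that for every $\eta>0$ there is a $\theta$ such that satisfiability of CNF formulas with $N$ variables and at most $\theta N$ clauses cannot be decided in $O(2^{(1-\eta)N})$ time.

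THEOREM 4. *Assume SETH. Fix $0<\gamma\le1$, $\varepsilon>0$, and $\alpha>0$, and let $d=\lceil n^\gamma\rceil$. There is a constant $\kappa$ such that no algorithm does the following for $n$ keys and integer weights in $[0,n^\kappa]$: preprocess the weights in $O(n^\alpha)$ time, and then report the exact minimum of* (1) *after each change of a weight $p_l$, $l\le d$, in $O((nd)^{1-\varepsilon})$ amortized time.*

For $\gamma=1$, the theorem says that an unrestricted update is essentially as expensive as running Knuth's algorithm again.

Sections 2 and 3 prove Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5, which is independent of them, proves Theorem 4.

## 2. *Prescribing the Optimal Roots*

In this section we show how to enlarge an instance so that a block of new entries has any prescribed monotone pattern of minimizers, including ties.

Number the keys $1,\dots,n$. A *range* $[i,j]$ is a nonempty set of consecutive keys. For $0\le s<t\le n+1$, the *interval* $(s,t)$ consists of the keys strictly between $s$ and $t$. A *mass distribution* assigns a nonnegative integer $\mu[i,j]$ to each range. Let $W(s,t)$ be the total mass of the ranges inside $(s,t)$.

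Then $w(i,j)=W(i,j+1)$ is a KY function. It is clearly monotone, and each range is counted on the right side of the QI at least as often as on the left. This is the usual way to generate Monge arrays [Burkard et al. 1996]. Writing $C(s,t)=B_{s,t-1}$, we have

$$C(s,s+1)=0,\qquad C(s,t)=W(s,t)+\min_{s<k<t}\,\bigl(C(s,k)+C(k,t)\bigr).$$

So $C(s,t)$ is the least cost of a search tree on $(s,t)$, where a tree pays $W$ for the key set of each of its subtrees. We call a minimizing $k$ an *optimal root*. A range inside $(s,t)$ is paid for once if it contains the root, and at least twice otherwise. This gives the following.

*Observation* 1. If a range contains all optimal roots of $(s,t)$, or is not inside $(s,t)$, then adding mass to it does not change the set of optimal trees of $(s,t)$.

For $t\ge k+2$, put $\Delta_k(t)=C(k,t)-C(k+1,t)$.

LEMMA 2. *We have $\Delta_k(k+2)=\mu[k+1,k+1]$ and $\Delta_k(t+1)\ge\Delta_k(t)+\mu[k+1,t]$.*

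PROOF. The first claim is immediate. For the second, remove the mass of $[k+1,t]$. This lowers $C(k,t+1)$ by exactly $\mu[k+1,t]$ and leaves $C(k,t)$, $C(k+1,t)$, and $C(k+1,t+1)$ unchanged. Now apply Lemma 1 to the new distribution. □

In particular, $\Delta_k(t)\ge\mu[k+1,j]\ge0$ whenever $k<j<t$. Together with its mirror image, this shows that $C$ is monotone under inclusion of intervals.

*Definition* 5. A *frame* $(L,R)$ is a mass distribution whose keys are divided into three nonempty consecutive parts: a left block $L$, a *core*, and a right block $R$.

- It is *strict* if every range containing the core has mass at least 2.
- It is *clean* if it is strict and no range inside $L$ or inside $R$ has positive mass.
- It is *left-steep* if $\Delta_k(b)>e_k$ whenever $k,k+1\in L$ and $b\in R$, where
$$e_k=W(0,k+1)+C(0,k+1)-W(0,k)-C(0,k).$$

*Right-steep* is the mirror image. A strict frame with no mass inside $L$ is left-steep, because $e_k=0$ and $\Delta_k(b)\ge\mu[k+1,b-1]\ge2$.

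*Definition* 6. Let $(L,R)$ be a frame and $L'$ a nonempty ordered set. A *rule* assigns to each $(a,b)\in L'\times R$ a set $K(a,b)$ consisting of one key or two adjacent keys of $L$. We require $\max K(a,b)\le\min K(a',b')$ for any two distinct pairs with $a\le a'$ and $b\le b'$. When $|L'|=|L|$, the *identity rule* assigns to $(a,b)$ the key of $L$ with the same rank as $a$.

LEMMA 3. *Let $(L,R)$ be a strict, left-steep frame and $K$ a rule. Prepend the keys of $L'$, followed by one separator key $z$. Masses can be added so that*

(i) *$(L',R)$ is a strict frame, and the optimal roots of each $(a,b)\in L'\times R$ are exactly $K(a,b)$;*

(ii) *every range that receives mass contains $z$ or the first key of $L$;*

(iii) *the optimal cost of the whole key set is $O(\Gamma)$, where $\Gamma$ is its old optimal cost plus the square of the new number of keys.*

By (ii), no mass is added inside $L'$, inside $R$, or inside an interval whose endpoints are old keys.

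PROOF. The idea is to make the increments of $C(a,k)$ in $k$ equal to suitably chosen differences of the old table.

Fix $a\in L'$ and $k,k+1\in L$. Let $b_0$ be the first $b\in R$ with $\max K(a,b)>k$, and let $b_1$ be the last key of $R$. Define

$$g(a,k)=\begin{cases}\Delta_k(b_1)+1,&\text{if } b_0 \text{ does not exist};\\ \Delta_k(b_0),&\text{if } k\in K(a,b_0);\\ \Delta_k(b_0)-1,&\text{otherwise.}\end{cases}$$

By strictness and Lemma 2, $\Delta_k(b)$ grows by at least 2 with each step of $b$ in $R$. Also, $\min K(a,b)>k$ for $b>b_0$. Hence

$$g(a,k)-\Delta_k(b)\quad\text{is}\quad\begin{cases}\text{negative},&\text{if } k<\min K(a,b);\\ \text{zero},&\text{if } K(a,b)=\{k,k+1\};\\ \text{positive},&\text{if } k\ge\max K(a,b).\end{cases} \tag{3}$$

The function $g$ is nonincreasing in $a$. Indeed, if $b_0$ does not exist, then $g(a,k)$ has its largest possible value. Otherwise $\min K(a',b_0)>k$ for $a'>a$, so (3) gives $g(a',k)\le\Delta_k(b_0)-1\le g(a,k)$. Steepness gives $g(a,k)\ge e_k$.

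We add mass in four steps.

*Step* 1. Let $a_1$ be the last key of $L'$. For each $k$ as above, put

$$\mu[z,k]=g(a_1,k)-e_k,\qquad \mu[a,k]=g(a-1,k)-g(a,k)\quad(a-1,a\in L').$$

These masses are nonnegative, and $\sum_{a<i\le z}\mu[i,k]=g(a,k)-e_k$. Their total is at most $\sum_k(\Delta_k(b_1)+1)\le\Gamma$, since the differences telescope. The old masses also total at most $\Gamma$.

*Step* 2. Give $[z,z]$ mass $4\Gamma$. For $a\in L'$ and $k\in L$, the best tree on $(a,k)$ with root $z$ costs $W(a,k)+C(z,k)\le7\Gamma$. Any other root costs at least $8\Gamma$. So $C(a,k)=W(a,k)+C(z,k)$. Since $z$ occupies the old position 0,

$$C(a,k+1)-C(a,k)=\sum_{a<i\le z}\mu[i,k]+e_k=g(a,k). \tag{4}$$

*Step* 3. Add mass $15\Gamma$ to the range $L$. This does not affect $C(a,k)$ or $C(k,b)$ for $k\in L$. For $(a,b)\in L'\times R$, a root in $L$ now gives cost at most $21\Gamma+7\Gamma+\Gamma=29\Gamma$, while any other root costs at least $30\Gamma$.

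The optimal roots are therefore the minimizers of $C(a,k)+C(k,b)$ over $k\in L$. By (4), the increments of this function are $g(a,k)-\Delta_k(b)$. By (3), its minimizers are exactly $K(a,b)$.

*Step* 4. Add mass 2 to every range containing the new core. These ranges contain $L$, so Observation 1 shows that the optimal roots just found are preserved.

This proves (i) and (ii). Step 4 adds at most $2\Gamma$ in total. A tree on all the keys with its root in $L$ can thus be found at cost at most $31\Gamma$, which proves (iii). □

The mirror image of Lemma 3 extends a strict, right-steep frame to the right. Reversing the order of the keys preserves the monotonicity condition on rules.

## 3. *The Embedding*

A monotone rule cannot by itself make two edges of a graph cross. We get around this by reducing modulo $m$. Different entries will reach the same old entry after different numbers of steps down the tree.

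*Definition* 7. A *left step* joins a layer $[m_1]\times[m_2]$ to a next layer $[m]\times[m_2]$, where $m$ is even and $m_1,m_2\le m$. Its edges are

$$(a,b)\ \longrightarrow\ \bigl((2(a+b)+\beta)\bmod m,\ b\bigr),\qquad\beta\in E(a,b), \tag{5}$$

where each $E(a,b)$ is an arbitrary nonempty subset of $\{0,1\}$. A *right step* is the same with the two coordinates exchanged. A *shear network* is a layered graph made of left and right steps.

LEMMA 4. *A shear network with $\ell$ layers, whose side lengths sum to $\sigma$, embeds in size $O(\sigma)$ and in every larger size. The values of $w^0$ are at most $2^{O(\ell)}\sigma^2$.*

PROOF. We build one clean frame for each layer, starting with the last layer and working outward. The keys of each block are numbered from 0, left to right. Vertex $(a,b)$ of a layer is represented by the interval between key $a$ of its left block and key $b$ of its right block. We call these intervals *designated*.

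The first frame has a core consisting of one key $o$. Every range containing $o$ has mass 2, and all other ranges have mass 0. The only optimal root of its designated intervals is $o$.

If an interval containing $o$ has an optimal root $k\ne o$, we say that it *descends* to the side of $k$ that contains $o$.

*Adding a layer.* Let $(L,R)$ be the current clean frame, with $|L|=m$. Suppose that the step leading into its layer is a left step; a right step is handled symmetrically.

(a) Apply Lemma 3 three times with the identity rule. The keys to the left of the old core now form the sequence
$$U=L_3\,z_3\,L_2\,z_2\,L_1\,z_1\,L_0,\qquad L_0=L.$$
For $j\ge1$, an interval in $L_j\times R$ descends only to the interval with the same two numbers in $L_{j-1}\times R$.

(b) Regard $(U,R)$ as a frame with the old core. It is strict, because a range containing the old core received mass 2 either earlier or in one of the three extensions. It is right-steep, because there is no mass inside $R$. Extend it to the right with the identity rule, adding a separator $z'$ and a block $R'$. An interval in $U\times R'$ descends only to the corresponding interval in $U\times R$.

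(c) For $k,k+1\in U$, add mass $e_k$ to $[k+1,z']$. This does not change the numbers $e_k$. It makes $(U,R')$ left-steep, because now $\Delta_k(b)\ge\mu[k+1,z']\ge e_k+2$ for $b\in R'$. These ranges contain both $R$ and $z'$, so Observation 1 preserves all the descents arranged so far.

(d) Number the $4m$ nonseparator keys of $U$ from left to right. Apply Lemma 3 to $(U,R')$, with a new block $L'$ of size $m_1$ and the rule
$$K(a,b)=\{2(a+b)+\beta:\ \beta\in E(a,b)\}.$$
These numbers are below $4m$ and satisfy the monotonicity condition. Since $m$ is even, a two-element set $K(a,b)$ consists of adjacent keys.

The frame $(L',R')$ is clean, and intervals between old keys are unaffected. Starting from $(a,b)\in L'\times R'$, a descent first picks a member of $K(a,b)$. The following descents are forced. They move the right endpoint into $R$ and then move the left endpoint into $L$, preserving its number modulo $m$. None of the intermediate intervals is designated. The designated intervals reached next are thus exactly those given by (5).

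We have added $O(m)$ keys. In (c), the added mass is at most twice the optimal cost of the whole key set. Taking $z'$ as the root shows that this cost grows by a factor of at most five there. With Lemma 3(iii), the final optimal cost, and hence every value of $W$, is at most $2^{O(\ell)}\sigma^2$. Larger sizes are obtained by appending keys without adding mass.

*Adding the costs.* Let $w^0$ be the resulting KY function. Multiply all masses by $M$. To raise a single value $W(s,t)$ by $c(x)$ and change no other value, add $c(x)$ to the masses of $[s+1,t-1]$ and $[s,t]$, and subtract it from those of $[s,t-1]$ and $[s+1,t]$.

When $(s,t)$ is designated, the last two ranges contain the core of its frame, so they have mass at least $2M$. All masses therefore stay nonnegative, and $w_c$ is a KY function.

Under $w_c$, a tree costs $M$ times its old cost, plus the costs of the designated intervals among its subtrees. The second term is less than $M$, so only the old optimal trees compete. Every designated interval contains $o$. In an optimal tree the subtrees containing $o$ form a sequence of descents, and every sequence of descents occurs in some optimal tree. The minimum of the second term is therefore $\mathrm{dist}_c(x)$. □

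To route an arbitrary graph through a shear network, we use two classical facts about switching networks [Beneš 1965].

- Every permutation of $[m]^2$ is a product of three permutations, each of which preserves one of the coordinates.
- Every permutation of $\{0,1\}^h$ is a product of $2h-1$ permutations, each of which alters only one bit position. The sequence of positions depends only on $h$.

We reach the required bit position by rotation, as in the perfect shuffle of Stone [1971].

PROOF OF THEOREM 1. Let $m=2^h$ be the least power of two with $m^2\ge2N$. All layers of the network will be $[m]^2$.

Put $u=(a+2b)\bmod m$. In the coordinates $(u,b)$, a left step is

$$(u,b)\ \longrightarrow\ \bigl((2u+\beta)\bmod m,\ b\bigr).$$

Taking $\beta$ to be the leading bit of $u$ rotates the $h$ bits of $u$, and $h$ such steps restore $u$. At the one step where a chosen bit leads, we may instead allow any nonempty set of values $\beta$. This set can depend on the original $(u,b)$, which the current position determines. So $h$ steps implement a *switch*, which replaces one chosen bit of $u$ by any value from a set depending on $(u,b)$.

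By the second fact, $2h-1$ switches implement any permutation that preserves $b$. Right steps do the same for permutations that preserve $a$. By the first fact, $O(h^2)$ steps implement any permutation of $[m]^2$.

Pair up the positions that differ only in the last bit of $u$. Give each vertex in a layer of $G$ its own pair, and represent it by the even member. The edges between two layers of $G$ are simulated in three stages.

1. A switch sends each vertex to as many members of its pair as it has outgoing edges.
2. A permutation sends the position belonging to each edge into the pair of that edge's head. This is possible because in-degrees are at most two.
3. A switch sends both members of every pair to the even one.

Unused positions receive arbitrary edges, and cannot be reached from the representatives. Give cost zero to all network vertices other than the representatives. Distances in $G$ are then preserved. The network has $O(Dh^2)$ layers of side $m=O(\sqrt N)$, so Lemma 4 completes the proof. □

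## 4. *Lower Bounds on Time and Space*

For Theorem 2 we use Lemma 4 directly, so that no logarithmic factor is lost.

PROOF OF THEOREM 2. Take the shear network with layers

$$[1]\times[1],\quad[1]\times[2],\quad[2]\times[2],\quad[2]\times[4],\quad\dots,\quad[m]\times[m],$$

with alternating right and left steps, and with all sets $E(a,b)$ equal to $\{0,1\}$. By (5), every vertex is reachable from the first one.

The side lengths sum to $O(m)$ and there are $O(\log m)$ layers. The network thus embeds in size $O(m)$ with polynomially bounded values. Choose the power of two $m=\Theta(n)$ so that this size is at most $n$.

Put costs from $\{0,1\}$ on the last layer and cost zero elsewhere, and take $M=m^2+1$. Restrict $w_c$ to the interval of the first vertex, and shift its indices to $0,\dots,n_0$. Pad the result to size $n$ by replacing every index above $n_0$ with $n_0$. This appends keys without mass. They can be hung below the last leaf, so the optimum is unchanged.

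Now $B_{0,n}\bmod M$ is the AND of $m^2$ bits, and each probe reveals at most one of them. Computing this AND with bounded error takes $\Omega(m^2)$ queries. □

For Theorem 3 we embed a stack of expanders. The following estimate is standard.

LEMMA 5. *Let $N=2^\ell$ be large, $\delta=4\ell^2$, and $\sigma=\lfloor N/(6\ell\delta)\rfloor$. There is a bipartite multigraph with $N$ vertices on each side and left degree $\delta$, in which every set of $s\le\sigma$ left vertices has at least $(1-1/\ell)\delta s$ neighbors.*

PROOF. Choose the heads of the edges independently and uniformly. Expose the $\delta s$ edges of a fixed set one at a time. Each repeats an earlier head with conditional probability at most $\delta s/N\le1/(6\ell)$. The probability of at least $\delta s/\ell=4\ell s$ repeats is at most

$$\binom{\delta s}{4\ell s}(6\ell)^{-4\ell s}\le(e/6)^{4\ell s}\le N^{-4s}.$$

There are at most $N^s$ sets of size $s$, and $\sum_{s\ge1}N^{-3s}<1$. □

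The next proof divides a computation into phases, following Borodin and Cook [1982]. Counting outputs that assert the absence of marked inputs is an idea from work on Boolean matrix products [Abrahamson 1990].

PROOF OF THEOREM 3. *The graph.* Concatenate $t<\ell$ copies of the graph of Lemma 5. Call the vertices of the first layer *sources* and those of the last layer *sinks*.

Replace the outgoing edges of each vertex by a binary tree, and do the same for the incoming edges, padding with paths to keep the graph layered. The result has in- and out-degrees at most two, width at most $N\delta$, and $O(\ell^2)$ layers. By Theorem 1, it embeds in size $O(\sqrt N\ell^5)$ with $O(\ell^4)$-bit values. We can thus fix $N=\Theta(n^2/\log^{10}n)$ so that it embeds in size $n$ for every $t<\ell$.

We may assume $T\le n^4$. We may also assume $\sigma/(100S)\ge\delta$, since otherwise $S=\Omega(N/\ell^5)$ and Theorem 2 gives the result. Choose the largest $t$ with $\delta^t\le\sigma/(100S)$, so that $1\le t<\ell$. Put

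$$\rho=\delta^t,\qquad k=\lceil3\sigma/\rho\rceil.$$

Then $k=O(\delta S)$ and $k\le\sigma$. Each source reaches at most $\rho$ sinks. By Lemma 5, any $k$ sources together reach at least $\min\{\sigma,\ k\rho(1-1/\ell)^t\}=\sigma$ sinks.

*The input distribution.* Mark each sink independently with probability $1/(8\rho)$. Unmarked sinks have cost 1, and all other vertices have cost 0. Take $M=N+1$.

Call a source *clear* if it reaches no marked sink. This happens exactly when its table entry is 1 modulo $M$. A source fails to be clear with probability at most $1/8$. By Markov's inequality, at least $N/2$ sources are clear with probability at least $3/4$.

Fix the random bits of the algorithm so that it is correct with probability at least $2/3$ over this distribution.

*One phase.* Divide the computation into phases of $\lfloor\sigma/2\rfloor$ probes. Once its number and its starting memory state are fixed, a phase is a decision tree. Run this tree on a random input.

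Suppose that it reaches a leaf after reporting $k$ distinct sources to be clear. These sources reach at least $\sigma/2$ sinks that were not probed on the way to that leaf. Conditioned on reaching the leaf, the marks of those sinks retain their original independent distribution. The probability that the phase reports $k$ distinct clear sources, with all its reports correct, is therefore at most

$$\Bigl(1-\frac1{8\rho}\Bigr)^{\sigma/2}\le e^{-\sigma/(16\rho)}\le e^{-6S}.$$

*All phases.* There are at most $n^42^S\le2^{5S}$ pairs of a phase number and a memory state. The probability that this event occurs for any of them is at most $2^{5S}e^{-6S}=o(1)$.

Since $2/3-1/4-o(1)>0$, there is an input on which the algorithm is correct, at least $N/2$ sources are clear, and no phase reports $k$ of them. On that input there are at least $N/(2k)$ phases. Hence

$$T\ge\Bigl(\frac N{2k}-1\Bigr)\Bigl\lfloor\frac\sigma2\Bigr\rfloor=\Omega\Bigl(\frac{N\sigma}{\delta S}\Bigr)=\Omega\Bigl(\frac{N^2}{\ell^5S}\Bigr)=\Omega\Bigl(\frac{n^4}{S\log^{25}n}\Bigr).\qquad\square$$

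## 5. *Updating Optimal Binary Search Trees*

A search tree instance has only $2n+1$ parameters, so the construction of Section 2 is not available. We again arrange for many trees to tie and then break the ties with small weights, but we need different gadgets.

5.1. TREES AS TILINGS. We use the familiar correspondence between alphabetic codes and dyadic segments. Fix an integer $H$. Give the root the segment $[0,2^H]$, and give the children of each node the two halves of its segment. The leaves then tile $[0,2^H]$ by *dyadic* segments: each has length a power of two and endpoints that are multiples of that length. Every such tiling comes from a tree.

A leaf of length $\lambda$ has depth $H-\log\lambda$. A key lies at the point $y$ between its two neighboring leaves. Its coefficient in (1) is $H-\nu(y)$, where $\nu$ is the 2-adic valuation.

Each gadget is a sequence of leaves with intended lengths. It has a *unit* $\lambda$, which is a power of two.

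- A *rigid leaf* has intended length $\lambda$.
- A *cell* consists of a rigid leaf, two *flexible* leaves, and another rigid leaf. It is *open* if both flexible leaves have length $\lambda$, and *closed* if both have length $\lambda/2$. Opening a cell lengthens it by $\lambda$.
- A *spring* is a sequence of cells.
- A *reader of order* $P=2^t\ge2$ consists of $2P$ rigid leaves. The $P$ keys that follow its first $P$ leaves carry weights.

LEMMA 6. *Let $f:[P]\to\mathbb Z$. The keys of a reader can be given rational weights in $[0,8\max|f|]$ with the following property. Suppose that its leaves have their intended lengths, and that it starts at $y\lambda$, where $y\equiv y_0\pmod{2P}$ and $y_0\in[P]$. Then its keys contribute $f(y_0)$ plus a known constant to* (1).

PROOF. For functions on the integers modulo $P$, let $A_j$ be the operator that averages over each residue class modulo $2^j$. Then $A_iA_j=A_{\min(i,j)}$, and $A_t$ is the identity. Put

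$$g=4\max|f|-\sum_{j=1}^t\frac{(A_j-A_{j-1})f}{2^{t-j+1}-1}.$$

Since $\sum_{s\ge1}1/(2^s-1)\le2$, the values of $g$ lie in the stated range. Give the $i$th key the weight $g(-i)$.

For $1\le i\le P$ we have $0<y_0+i<2P$. So $\nu(y+i)$ is the number of $j\in\{1,\dots,t\}$ with $2^j\mid y_0+i$. The contribution of the keys is therefore a constant minus

$$\sum_{j=1}^t2^{t-j}(A_jg)(y_0).$$

The operator $\sum_j2^{t-j}A_j$ multiplies $(A_i-A_{i-1})f$ by $2^{t-i+1}-1$. The displayed sum thus equals a constant minus $(A_tf-A_0f)(y_0)$. Finally, $A_tf=f$ and $A_0f$ is constant. □

The weights and the constant can be computed with $O(P\log P)$ arithmetic operations. The lemma also holds for a reader laid out from right to left, with distances measured from $2^H$.

5.2. THE DIGIT PROBLEM. We next describe the problem that the search tree will solve.

*Definition* 8. Fix constants $h>k\ge4$. Let $Q\ge4$ and $V$ be powers of two with $2\le V\le Q^{k-3}$. A *digit* is an element of $[Q/2]$. An instance of the *digit problem* gives nonempty intervals of digits $I_r(v)$, for $1\le r\le h$ and $v\in[V]$, and $\{0,1\}$-valued functions $F_r$ and $G_r$. Its *value* is the minimum of

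$$\sum_{k<r\le h}F_r(x_{r-k},x_{r-1},x_r)+\sum_{1\le r\le h}G_r(x_r) \tag{6}$$

over all $v\in[V]$ and all $x_r\in I_r(v)$.

LEMMA 7. *An instance of the digit problem can be converted, in $O(n^3)$ time, into a search tree instance whose optimal cost reveals its value. The number of keys satisfies $Q^{k+1}\le n=O(Q^{k+1})$, and the weights are nonnegative integers bounded by $n^{O(1)}$.*

*Replacing the functions $G_r$ changes only $O(Q)$ weights $p_l$, all with $l=O(Q^3V)$. Computing these changes and decoding the new optimum take $Q\log^{O(1)}Q$ time. The implied constants depend on $h$ and $k$.*

PROOF. *Layout.* Put $\lambda_r=2Q^{h-r}$ for $0\le r\le h$, and $\Lambda=2Q^2\lambda_0$. The instance has a left side, a central spring of unit $\lambda_h$, and a right side. Each side consists of stages $0,1,\dots,h$, listed below from its outer end toward the center. Padding and filler consist of rigid leaves.

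| Stage | Unit | Contents, in order |
|---|---|---|
| Left 0 | $\Lambda$ | a *selector* of $V-1$ cells, padding, a reader of order $V$ |
| Left $r\ge1$ | $\lambda_r$ | a spring, padding, a reader of order $Q/2$, filler |
| Right 0 | $\lambda_0$ | filler |
| Right $r\ge1$ | $\lambda_r$ | a spring, padding, a reader of order $Q^{k+1}/2$ |

Every spring has $Q^3V$ cells. We do not count the selector as a spring.

A *configuration* specifies which cells are open. The units do not increase from either end toward the center, so every configuration of total length $2^H$ is a dyadic tiling. Call a configuration *regular* if there are $v\in[V]$, digits $x_r\in I_r(v)$, and digits $x'_r$ for which the numbers of open cells are

$$\begin{array}{ll}v&\text{in the selector},\\ x'_r+Q^2(Q-1)(V-v)&\text{in left spring } r,\\ x_r+Q^2(Q-1)(V-v)&\text{in right spring } r,\\ 2Q^2(V-v)&\text{in the central spring.}\end{array} \tag{7}$$

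Before a reader of order $P$, use fewer than $2P$ padding leaves. Choose their number so that the padding and the preceding spring or selector occupy a multiple of $2P$ units when $v$ and all digits in (7) are set to zero.

To choose the filler, set $v=x_r=0$ and $x'_r=Q/2-1$ in (7). Let $2^H$ be the least power of two not below the resulting length. Write the deficit as $\sum_{r=0}^h\phi_r\lambda_r$, with $\phi_r\in[Q]$ for $r\ge1$. Put $\phi_0$ filler leaves in right stage 0, and $\phi_r$ in left stage $r$.

The deficit is less than the length, so $\phi_0=O(Q^{k+1})$. The bounds on $n$ follow, and the left side has $O(Q^3V)$ leaves.

In the length of a regular configuration, the coefficient of $v$ is

$$\Lambda-2Q^2(Q-1)\sum_{r=1}^h\lambda_r-2Q^2\lambda_h=0.$$

The length is therefore $2^H+\sum_r(x_r+x'_r-Q/2+1)\lambda_r$. The coefficients in this sum are smaller than $Q$ in absolute value. So the length is $2^H$ if and only if

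$$x'_r=Q/2-1-x_r\qquad\text{for all } r. \tag{8}$$

We assign weights in three tiers, each of which will dominate the next. Weights that are not mentioned are zero.

*Tier* 1 *enforces the intended lengths.* In a gadget of unit $\lambda$, give rigid leaves weight $3\lambda$ and flexible leaves weight $2\lambda$.

The leaf lengths always sum to $2^H$. Up to a constant, a tree thus costs the sum of $4\xi-q\log\xi$ over its leaves, where $\xi$ is the length of a leaf and $q$ is its weight. Doubling $\xi$ changes this term by $4\xi-q$. Over powers of two, it is minimized only at $\lambda$ for a rigid leaf, and only at $\lambda/2$ and $\lambda$ for a flexible leaf.

A regular configuration satisfying (8) attains all these minima simultaneously, so every tier-1 optimal tree does too. In such a tree the two flexible leaves of a cell have equal lengths, because the rigid leaves on both sides are aligned to multiples of $\lambda$. The tier-1 optimal trees are thus exactly the configurations of length $2^H$. Every other tree costs at least 1 more.

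*Tier* 2 *enforces regularity.* For a given spring, let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the least and greatest numbers of open cells allowed by (7). Every number between them is allowed, and

$$\mathrm{hi}(0)\ge\mathrm{lo}(0)\ge\mathrm{hi}(1)\ge\mathrm{lo}(1)\ge\cdots.$$

We can therefore give its cells *prices* $\pi\in\{0,\dots,2V\}$ so that, for every $v$, exactly $\mathrm{hi}(v)$ cells have $\pi\ge2v+1$ and exactly $\mathrm{lo}(v)$ have $\pi>2v+1$. Give one flexible leaf of each cell the weight $\pi\lambda$. A closed cell then costs $\pi\lambda$ more than an open one.

Consider any configuration of length $2^H$, and let $v$ be its number of open selector cells. The units of its open spring cells sum to $Z-v\Lambda$, for a constant $Z$. Put $\tau=2v+1$. Summing over the cells of all springs gives

$$\sum_{\text{closed}}\pi\lambda\ \ge\ \sum_{\text{all}}\min(\pi,\tau)\,\lambda-\tau(Z-v\Lambda). \tag{9}$$

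Equality holds exactly when all cells with $\pi>\tau$ are open and all cells with $\pi<\tau$ are closed.

The right side of (9) depends only on $v$; call it $-f(v)$. In every configuration, the reader of left stage 0 starts at $v$ units modulo $2V$. Use Lemma 6 to make it contribute $f(v)$.

Up to a constant, the tier-2 cost is now the difference between the two sides of (9), which is a nonnegative integer. It can be zero only for a regular configuration. Conversely, for any $v$ and any $x_r\in I_r(v)$, some configuration satisfying (7) and (8) makes it zero.

*Tier* 3 *evaluates* (6). Consider a regular configuration of length $2^H$. The reader of left stage $r\ge1$ starts at $x'_r$ units modulo $Q$, because earlier stages have lengths divisible by $Q\lambda_r$. By (8) and Lemma 6, it can be made to contribute $G_r(x_r)$.

For $r>k$, consider the distance of the reader of right stage $r$ from the right end, measured in units of $\lambda_r$. Modulo $Q^{k+1}$, the filler, the earlier readers, and the padded constant parts of the springs all vanish. What remains is

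$$\sum_{j=1}^r\bigl(x_j-Q^2(Q-1)v\bigr)Q^{r-j}\ \equiv\ y_0:=\sum_{j=0}^kx_{r-j}Q^j+Q^2v.$$

The digits are below $Q/2$, and $Q^2v<Q^{k-1}$. So the terms of $y_0$ other than $x_{r-k}Q^k$ sum to less than $Q^k$. It follows that

$$y_0<Q^{k+1}/2,\qquad\lfloor y_0/Q^k\rfloor=x_{r-k},\qquad y_0\bmod Q^2=x_r+Qx_{r-1}.$$

By Lemma 6, this reader can be made to contribute $F_r(x_{r-k},x_{r-1},x_r)$.

*Combining the tiers.* Choose an integer $M=n^{O(1)}$ such that the tier-2 and tier-3 costs of every tree are at most $M-1$, for all choices of the $G_r$. Add the three sets of weights with multipliers $M^2$, $M$, and 1. The optimum is then a known constant plus the value of the digit problem.

Finally, multiply all weights by $8(n+1)^2$ and round each to the nearest integer. Rounding changes the cost of any tree by less than $(n+1)^2$, so the value can still be recovered. Only the left readers of stages $1,\dots,h$ depend on the $G_r$. All numbers used have $\log^{O(1)}Q$ bits, and the time bounds follow. □

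5.3. THE REDUCTION. We encode part of a truth assignment in $v$ and a second part in the digits. The rest is enumerated through updates. Making that last part large, so that it absorbs the preprocessing time, is a device of Abboud and Vassilevska Williams [2014].

PROOF OF THEOREM 4. We may assume that $\varepsilon<1$ and that $\alpha\ge3$ is an integer. Fix an integer $k$ with $\varepsilon k\ge15$ and $\gamma k\ge6$. Put

$$g=\lfloor\gamma k\rfloor-5,\qquad\eta=\frac1{k+g+\alpha(k+3)}.$$

Let $\theta$ be the clause density that SETH supplies for $\eta$. Take a formula with $N$ variables and at most $\theta N$ clauses. After adding a constant number of unused variables, $b=\eta N$ is an integer.

Divide the variables into three parts. The first has $gb$ variables, the second consists of $k$ groups of $b$ variables, and the third has $\alpha(k+3)b$ variables. Put

$$b'=\lceil b/k\rceil,\qquad Q=2^{b+b'+1},\qquad V=2^{gb}.$$

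A number $v\in[V]$ is an assignment to the first part. A digit has $b'$ high-order *flag* bits and $b$ low-order *data* bits.

Divide the clauses into $J=\lceil\theta k/\eta\rceil$ batches of at most $b'$ clauses each. Use $h=(J+1)k$ digits, arranged in rounds $0,\dots,J$ of $k$ digits. The data of the $i$th digit in a round is an assignment to group $i$. In round $j\ge1$, the flags name a subset of batch $j$.

Given an assignment $\psi$ to the third part, impose the following conditions in each round $j\ge1$.

1. If $x_r$ is first in the round, its flags name exactly the clauses of the batch satisfied by $v$. The digits with these flags form the interval $I_r(v)$.
2. The data of $x_r$ equals the data of $x_{r-k}$. Unless $x_r$ is first in the round, its flags are those of $x_{r-1}$ together with the clauses of the batch satisfied by the data of $x_{r-1}$. The function $F_r$ is zero exactly when these requirements hold.
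3. If $x_r$ is last in the round, each clause of the batch is flagged in $x_r$, satisfied by the data of $x_r$, or satisfied by $\psi$. The function $G_r$ is zero exactly when this holds.

All other intervals contain every digit, and all other $G_r$ are zero. Condition 2 makes every round use the same assignment to the second part. Hence the value of the digit problem is zero if and only if $\psi$ extends to a satisfying assignment. Only the $G_r$ depend on $\psi$.

Apply Lemma 7. Since $h$ is a constant, the weights are at most $n^\kappa$ for a constant $\kappa$. We have $2^{kb}\le n=O(2^{(k+3)b})$. Also $Q^3V=O(2^{(g+4)b})=o(n^\gamma)$, so for large $N$ all changed weights are among the first $d$.

Suppose that the algorithm described in the theorem exists. Construct and preprocess the instance once, in $O(2^{\alpha(k+3)b})$ time. Then run through all $2^{\alpha(k+3)b}$ assignments $\psi$. Each needs $O(Q)=O(2^{2b})$ updates. Since

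$$2+(1-\varepsilon)(1+\gamma)(k+3)\le(1+\gamma)k-\varepsilon k+8\le(1+\gamma)k-7\le k+g-1,$$

the amortized time per assignment is $O(2^{(k+g-1)b})$. This bound also covers computing the updates and decoding the answer. Satisfiability is thus decided in $O(2^{N-b})=O(2^{(1-\eta)N})$ time, contradicting the choice of $\theta$. □
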